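# HOW WIDE A FIXED HIDDEN LAYER MUST BE TO STORE EVERY LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layered alternating projection neural network recalls a library when the states of its clamped (input and hidden) neurons form a matrix of full column rank. We ask how many clamped neurons are needed when their continuous nonlinearities are fixed in advance and this condition must hold for every choice of $N$ distinct inputs in $\mathbb R^d$. This is Borsuk's problem on $N$-regular maps, for which the known bounds differ by a factor of up to two. We show that the answer is $(1+o(1))dN$ as $d$ and $N$ both tend to infinity, at any relative rate. When $N$ is a power of two, the answer is $(N-1)(d+O(\log^2 d))$, uniformly in $N$. Stochastic interconnects with exponential neurons are therefore asymptotically optimal among all continuous hidden layers. The same proof shows that a continuous injective code for $m$-element subsets of $\mathbb R^d$ needs $(2-o(1))md$ coordinates as $m,d\to\infty$. The main tool is an Euler class calculation in Morava $E$-theory whose height grows with the library.

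## 1. INTRODUCTION

Marks, Oh, Atlas and Ritcey [1] showed that a layered alternating projection neural network (APNN) stores as many patterns as it has clamped neurons, provided that a certain matrix has full column rank. They observed that a given set of nonlinearities may fail this condition on some library, and proposed padding the hidden layer. They also left open what can be gained by choosing the nonlinearities well.

For a library chosen independently of random analytic hidden neurons, padding is typically unnecessary [2]. A layer that is built once and must accept *every* library is a different matter. Its input-to-state map must be *$N$-regular*: it must send any $N$ distinct points to linearly independent vectors. Let $P(d,N)$ be the least $P$ for which a continuous $N$-regular map $\mathbb R^d\to\mathbb R^P$ exists. The study of this number goes back to Borsuk [3].

The upper bound $P(d,N)\le(d+1)(N-1)$, for $N\ge2$, is due to Buczyński, Januszkiewicz, Jelisiejew and Michałek [4]. The classical lower bound is $(d+1)\lfloor N/2\rfloor$ [5]. Let $\alpha(N)$ be the number of ones in the binary expansion of $N$. Cohen and Handel [6] for $d=2$, and Chisholm [7] for $d$ a power of two, proved

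$$P(d,N)\ \ge\ d\,(N-\alpha(N))+\alpha(N). \tag{1}$$

Inequality (1) was claimed for all $d$ in [8], but the proof was later found to rest on an incorrect intermediate result [9]. The corrected bound in [9], the best known to us, has the form

$$2^{\lfloor\log_2d\rfloor}(N-\alpha(N))+O(d\,\alpha(N)).$$

For $d$ just below a power of two and $N$ large, this is about half the upper bound.

We close this gap asymptotically.

(a) For every $\varepsilon>0$, all sufficiently large $d$, and **all** $N$, we have $P(d,N)\ge(1-\varepsilon)d(N-\alpha(N))$.

(b) When $N$ is a power of two, the loss is only $O(\log^2d)$ neurons per pattern.

(c) Below these bounds, some bipolar classification of at most $N$ inputs cannot be realized by any thresholded linear output, however it is trained.

(d) The bounds hold, with $N=2m$, for every continuous injective code of $m$-element sets. For such codes the bounds given in [10] are $md$ and $2md+1$.

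Several ingredients are borrowed. The nested configurations of Section 4 are the epicycles of Hung [11]. Imposing extra equations to stay inside a desired subspace is the constraint method of [12], and our treatment of very large libraries was suggested by the index estimates of [13]. Astey [14] and Davis [15] showed that complex oriented cohomology can detect an obstruction with an even binomial coefficient. Our case $N=4$ is essentially Davis's nonimmersion theorem with weaker constants. What is added here is a form of that calculation for arbitrarily many nested levels, with losses bounded uniformly in $N$.

Section 2 reviews the topological tools, and Section 3 states the results. Section 4 constructs a family of test libraries. Section 5 converts it into a statement about integer polynomials, from which Section 6 derives the bounds.

## 2. AN OVERVIEW OF EULER CLASSES AND LEVEL STRUCTURES

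Let $\Gamma$ be an $\mathbb F_2$-vector space of dimension $\rho$ with basis $\{\chi_i\}$, and let $G$ be its dual group. Embed $G$ in the torus $\mathbb T=(S^1)^\rho$ by $g\mapsto((-1)^{\chi_i(g)})_i$. For $v\in\Gamma$, let $L_v$ be the tensor product of those coordinate characters of $\mathbb T$ that occur in $v$. Then $g$ acts on the complex line $L_v$ by $(-1)^{v(g)}$. The unit sphere of a representation $V$ is written $S(V)$.

We use two published results.

**Morava $E$-theory** [16]. There is a complex orientable $E_\infty$ ring spectrum $E$ with

$$\pi_*E=E_0[u^{\pm1}],\qquad |u|=2,\qquad E_0=\mathbb Z_2[[u_1,\dots,u_{\rho-1}]],$$

whose formal group law $+_F$ is the universal deformation of the Honda law of height $\rho$ over $\mathbb F_2$. Thus $E^0(B\mathbb T)$ is a power series ring over $E_0$ on the Euler classes of the $\rho$ coordinate characters. Euler classes $e(V)$ are placed in degree zero. They multiply under direct sum, and add by $+_F$ under tensor product of lines.

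**Drinfeld's ring** [17, Proposition 4.3], [18]. The ring of full level 2 structures on this formal group is a quotient $D$ of $E^0(B\mathbb T)$. Write $x_v$ for the image of $e(L_v)$. Then:

- $D$ is a complete regular local ring of dimension $\rho$ with residue field $\mathbb F_2$;
- its maximal ideal $\mathfrak m$ is generated by the $x_{\chi_i}$;
- $x_{v+v'}=x_v+_Fx_{v'}$ for all $v,v'\in\Gamma$;
- $T+_FT$ is a unit multiple of $\prod_{v\in\Gamma}(T-x_v)$ in $D[[T]]$.

The associated graded ring $\operatorname{gr}_{\mathfrak m}D$ is therefore the polynomial ring $A=\operatorname{Sym}\Gamma$, and the initial form of $x_v$ is $v$ for $v\ne0$. Comparing coefficients of $T$ in the last property gives

$$2=\text{unit}\cdot\prod_{v\ne0}x_v. \tag{2}$$

So $2$ is a nonzero element of $D$, with initial form $\Delta=\prod_{v\ne0}v$.

**Lemma 1:** Let $V$ and $V_1,\dots,V_\rho$ be direct sums of lines $L_v$, and suppose that the $e(V_j)$ form a system of parameters of $D$. If there is a continuous $G$-map $\prod_jS(V_j)\to V\setminus\{0\}$, then $e(V)\in(e(V_1),\dots,e(V_\rho))$ in $D$.

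The proof is in Appendix A.

## 3. THE WIDTH OF THE LAYERED NETWORK

Let $\Phi(\vec x)\in\mathbb R^P$ list the states of the clamped neurons feeding the output when the input is $\vec x\in\mathbb R^d$. We assume only that $\Phi$ is continuous, so any number of layers may be used to compute it. The recall criterion of [1] is that

$$\underline F_P=[\,\Phi(\vec x_1)\mid\dots\mid\Phi(\vec x_N)\,]$$

have full column rank.

Let $\mathcal C_m$ be the space of $m$-element subsets of $\mathbb R^d$. Let $R(d,m)$ be the least $P$ for which there is a continuous injection $\mathcal C_m\to\mathbb R^P$. If $P<R(d,m)$, then two different $m$-element sets satisfy

$$\sum_{\vec x\in X^+}\Phi(\vec x)=\sum_{\vec x\in X^-}\Phi(\vec x).$$

Delete their common points. What remains is two nonempty classes, with at most $2m$ inputs in all, whose clamped states have the same mean. The rank criterion fails for this library, and no thresholded linear output separates the classes. In particular,

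$$P(d,N)\ge R(d,\lfloor N/2\rfloor)\qquad(N\ge2). \tag{3}$$

**Theorem 1:** For every $\varepsilon>0$ there is a $d_0$ such that, for all $d\ge d_0$ and all $m,N\ge1$,

$$R(d,m)\ge(1-\varepsilon)\,d\,(2m-\alpha(m)),\qquad P(d,N)\ge(1-\varepsilon)\,d\,(N-\alpha(N)).$$

**Theorem 2:** Let $d\ge2$ and $N=2^a$ with $a\ge1$. Put $\lambda=\lceil\log_2d\rceil$. Then

$$P(d,N)\ \ge\ R(d,N/2)\ \ge\ (N-1)\bigl(d-13\,\lambda\min(a,\lambda)\bigr).$$

In the other direction, $(d+1)N$ neurons with nonlinearity $\exp(-z)$ and stochastic interconnects give an $N$-regular map with probability one (Appendix B). Also $R(d,m)\le2md$ by Whitney's embedding theorem, since $\mathcal C_m$ is a manifold of dimension $md$. Together with the upper bound of [4], we obtain the following.

**Corollary:** As $\min(d,N)\to\infty$ and $\min(d,m)\to\infty$ respectively,

$$\frac{P(d,N)}{dN}\longrightarrow1,\qquad \frac{R(d,m)}{dm}\longrightarrow2.$$

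Uniformly over powers of two $N\ge2$, we have $P(d,N)=(N-1)(d+O(\log^2d))$.

Since $N-\alpha(N)=2m-\alpha(m)$ for $m=\lfloor N/2\rfloor$, inequality (3) reduces both theorems to their statements about $R$.

## 4. A FAMILY OF TEST LIBRARIES

### Level Notation

Suppose that

$$m=2^p\sum_{\beta=1}^r2^{b_\beta},\qquad p,b_\beta\ge0, \tag{4}$$

and put $b=\sum_\beta b_\beta$. We introduce $p$ ordered *trunk levels* and, for each $\beta$, a *branch* of $b_\beta$ ordered levels. A trunk level is preceded by the earlier trunk levels. A branch level is preceded by the whole trunk and by the earlier levels of its own branch.

The space $\Gamma$ has one basis vector $\chi_i$ for each level $i$ and one further basis vector $\chi_0$. Thus $\rho=p+b+1$. We define three kinds of subspace:

- $U_i$ is spanned by the levels preceding $i$;
- $U_*$ is spanned by the trunk;
- $U^\beta$ is spanned by the trunk and branch $\beta$.

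Positive integers $n_0$ and $n_i$ are called *admissible* if

$$n_0\le\frac d2,\qquad n_i+b+1\le\frac d2\ \text{ on branches},\qquad n_i+b+1\le\frac d4\ \text{ on the trunk}.$$

With exponents on lines denoting direct sums, put

$$V_i=\bigoplus_{v\in\chi_i+U_i}L_v^{\,n_i+b+1},\qquad V_0=\bigoplus_\beta\ \bigoplus_{v\in\chi_0+U^\beta}L_v^{\,n_0},$$

$$W=\bigoplus_{v\in U_*\setminus0}L_v\ \oplus\bigoplus_{i\text{ on a branch}}\ \bigoplus_{v\in U_i\setminus0}L_v,\qquad \Omega=S(V_0)\times\prod_iS(V_i).$$

**Lemma 2:** Let $\Psi:\mathcal C_m\to\mathbb R^P$ be continuous and injective, and put $H=\lceil P/2\rceil$. For admissible exponents there is a continuous $G$-map

$$\Omega\longrightarrow(L_{\chi_0}^H\oplus W)\setminus\{0\}.$$

**Proof:**
Regard a vector $(y_v)$ in a sum of spaces $L_v^n$ as the function $y(g)=\sum_v(-1)^{v(g)}y_v$ from $G$ to $\mathbb C^n\subset\mathbb R^d$. The group acts by translation, and the norm is the root mean square. A point of $\Omega$ then consists of a function $y_i$ for each level and a function $y^\beta$ for each branch, the latter coming from $V_0$.

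*The trunk.* Suppose $p\ge1$. The group $G_*=G/U_*^\perp$, of order $2^p$, acts freely on $M=\prod_{\text{trunk}}S(V_i)$. Indeed, a nonzero $g$ acts as $-1$ at the first level with $\chi_i(g)=1$. Admissibility gives $\dim M<d\,2^{p-1}$.

Consider the functions $G_*\to\mathbb R^d$ that take each of their values at least twice. They form a finite invariant union of linear subspaces, each of codimension at least $d\,2^{p-1}$. A generic smooth section of the associated vector bundle over $M/G_*$ misses them. Hence there is an equivariant map assigning to each point of $M$ a function $\gamma:G_*\to\mathbb R^d$ that takes some value exactly once. If $p=0$, put $\gamma=0$.

*The constraints.* Consider the functions

$$g\mapsto\min_{g'\in G_*,\ g'\ne g}|\gamma(g)-\gamma(g')|,\qquad g\mapsto|y_i(g)|^2\quad(i\text{ on a branch}),$$

omitting the first when $p=0$. Their Fourier expansions involve only $U_*$ and $U_i$, respectively. Subtracting their means gives a $G$-map $\Omega\to W$. Let $Y$ be its zero set.

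On $Y$ we have $|y_i(g)|=1$ for every branch level and every $g$. All the nearest neighbor distances of $\gamma$ are equal, and one is positive, so $\gamma$ is injective. By compactness these distances are bounded away from zero on $Y$.

*The libraries.* Fix a unit vector $\vec u$ and a small $\delta>0$. Write $(\beta,j)$ for the $j$th level of branch $\beta$. On $Y$, define centers

$$c_\beta(g)=\gamma(g)+\delta\beta\,\vec u+\sum_{j=1}^{b_\beta}\delta^{j+1}y_{(\beta,j)}(g).$$

The center $c_\beta(g)$ depends only on $g$ modulo $(U^\beta)^\perp$, so there are $m$ centers. For small $\delta$ any two are at least $\delta^{b+1}/2$ apart:

- Different classes in $G_*$ are separated by $\gamma$.
- Within one such class, different branches are separated by the second term.
- Within one branch, take the first $j$ at which $\chi_{(\beta,j)}$ differs on $g$ and $g'$. All earlier terms agree, while $y_{(\beta,j)}(g')=-y_{(\beta,j)}(g)$.

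Let $X^+$ and $X^-$ consist of the points $c_\beta(g)+\delta^{b+2}y^\beta(g)$ with $\chi_0(g)=0$ and $\chi_0(g)=1$, respectively. Each set has one point near each center, and the two displacements from that center are opposite. At least one displacement is nonzero. For small $\delta$, therefore, $X^+$ and $X^-$ are distinct elements of $\mathcal C_m$.

Translation by $g$ preserves both sets if $\chi_0(g)=0$ and exchanges them otherwise. Thus $\Psi(X^+)-\Psi(X^-)$ is a nowhere zero $G$-map from $Y$ to $\mathbb R^P\subset L_{\chi_0}^H$. Extend it to $\Omega$ by Tietze's theorem and averaging over $G$. The extension and the map to $W$ have no common zero. ∎

## 5. REDUCTION TO INTEGER POLYNOMIALS

### Removing the Formal Group Law

Let $\Lambda=\mathbb Z[t,q_i]$, with one variable $q_i$ for each level. Grade it by $\deg t=1$ and $\deg q_i=|U_i|$. Along the trunk and then along each branch, define

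$$t_{\{0\}}=t,\qquad t_{U_i+\langle\chi_i\rangle}=t_{U_i}\,(t_{U_i}-q_i),\qquad \theta=\prod_\beta t_{U^\beta}. \tag{5}$$

The polynomial $\theta$ is homogeneous of degree $m$ and monic in $t$.

**Lemma 3:** There is a ring homomorphism $\Lambda\to D$ sending $t$ to $x_{\chi_0}$, each $q_i$ to a unit multiple of $\prod_{v\in\chi_i+U_i}x_v$, and each $t_U$ to a unit multiple of $\prod_{v\in\chi_0+U}x_v$.

**Proof:**
For a subspace $U$, consider Lubin's norm [19],

$$f_U(T)=\prod_{v\in U}(T+_Fx_v).$$

Each $x_v$ is its own formal inverse, so $f_U(T)$ is a unit multiple of $\prod_{v\in U}(T-x_v)$. The series $f_U(T+_FT')-f_U(T')$ vanishes at the distinct points $T=x_v$, $v\in U$. Since $D[[T']]$ is a domain, it follows that

$$f_U(T+_FT')=f_U(T')+h(T,T')f_U(T)$$

for some series $h$. Setting $T'=0$ gives $h(T,0)=1$, so $h$ is a unit.

We define the images of the $q_i$ in order. Take $U=U_i$, and suppose that $t_U$ maps to $\omega f_U(x_{\chi_0})$ for a unit $\omega$. Send $q_i$ to $-\omega\,h(x_{\chi_i},x_{\chi_0})f_U(x_{\chi_i})$. Then $t_U-q_i$ maps to $\omega f_U(x_{\chi_0+\chi_i})$. Multiplying by the image of $t_U$ completes the step. ∎

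### Initial Forms

A bar will denote reduction modulo 2. Taking initial forms of the images of the variables gives a map $\bar\Lambda\to A$ with

$$t\mapsto\chi_0,\qquad q_i\mapsto\prod_{v\in\chi_i+U_i}v.$$

Order the variables of $A$ increasingly: first $\chi_0$, then the trunk, then the branches one after another. In the resulting lexicographic order, the leading monomials of $t$ and $q_i$ are

$$\chi_0\quad\text{and}\quad\chi_i^{|U_i|}. \tag{6}$$

These elements are therefore a homogeneous system of parameters. Hence $\bar\Lambda$ embeds in $A$, and $A$ is free over it.

Define the homogeneous ideal

$$J=(\theta^{n_0},\ q_i^{n_i}\text{ for all levels }i)\subset\Lambda.$$

Since $\theta\equiv t^m$ modulo the $q_i$, these generators form a system of parameters, and so a regular sequence, in both $A$ and $D$.

**Lemma 4:** Under the hypotheses of Lemma 2, $t^H\in JD$.

**Proof:**
Up to units, $e(V_0)=\theta^{n_0}$ and $e(V_i)=q_i^{n_i+b+1}$. For $U=U_*$ or $U=U_i$, the set $U\setminus0$ is the disjoint union of the cosets $\chi_j+U_j$ over the levels $j$ spanning $U$. Hence $e(W)$ divides $(\prod_iq_i)^{b+1}$. Lemmas 1 and 2 give

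$$t^H\Bigl(\prod_iq_i\Bigr)^{b+1}\in(\theta^{n_0},\ q_i^{n_i+b+1})D.$$

Each $q_i$ is a nonzero divisor modulo positive powers of the other parameters. We may therefore cancel the factors $q_i^{b+1}$ one at a time. ∎

**Lemma 5:** If $f\in\Lambda$ is homogeneous and $2^\nu f\in JD$, then $\Delta^\nu\bar f\in\bar JA$. In particular, $f\in JD$ implies $f\in J+2\Lambda$.

**Proof:**
When the initial forms of the generators of an ideal are a regular sequence, they generate its initial ideal [20]. The initial ideal of $JD$ is thus $\bar JA$. If $\bar f=0$ there is nothing to prove. Otherwise, by (2), the initial form of $2^\nu f$ is $\Delta^\nu\bar f$. The last assertion follows from freeness, which gives $\bar JA\cap\bar\Lambda=\bar J$. ∎

### A Coefficient Test

Expand $\theta^{-n_0}$ in $\mathbb Z[q_i]((t^{-1}))$. Call a monomial *visible* if its exponent of $t$ is negative and its exponent of each $q_i$ is less than $n_i$. Write $[\,\cdot\,]$ for the visible part of a series. Division by the monic polynomial $\theta^{n_0}$ shows that $f\in J$ exactly when $[f\theta^{-n_0}]=0$. Likewise,

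$$f\in J+2^\nu\Lambda\iff[f\theta^{-n_0}]\equiv0\pmod{2^\nu}. \tag{7}$$

The coefficients can be computed one level at a time. By (5),

$$t_{U_i+\langle\chi_i\rangle}^{-k}=\sum_{\mu\ge0}\binom{k+\mu-1}{\mu}\,q_i^\mu\,t_{U_i}^{-2k-\mu}. \tag{8}$$

In $\theta^{-n}$, select the same exponent $\mu$ at every branch level and the exponent zero at every trunk level. The resulting term is

$$c\;t^{-\ell}\prod_{i\text{ on a branch}}q_i^\mu,\qquad \ell=mn+(m-2^pr)\mu, \tag{9}$$

where

$$c=\prod_\beta\ \prod_{j=0}^{b_\beta-1}\binom{2^j(n+\mu)-1}{\mu}. \tag{10}$$

Indeed, each step of (8) along a branch doubles $k+\mu$, and each step along the trunk doubles $k$ with coefficient one. The exponents of the $q_i$ determine all the selections, so no other term contributes to this monomial.

Let $\operatorname{val}$ denote 2-adic valuation. By Kummer's theorem, $\operatorname{val}\binom kj$ is the number of carries when $j$ and $k-j$ are added in base two. It is at most $\log_2k$.

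### Example

Take $m=2$ and $p=0$, with one branch. Then $\theta=t(t-q)$. For $n=\mu+1$ the coefficient is $c=\binom{2\mu}{\mu}$, which is even for every $\mu\ge1$. A calculation modulo 2 loses this term entirely. In $D$, by (2), a factor of 2 is a unit multiple of $q\theta$, which has degree three. Only $\alpha(\mu)$ such factors occur in $c$. This accounts for the logarithmic loss below.

## 6. CAPACITY PROOFS

Throughout, $\Psi:\mathcal C_m\to\mathbb R^P$ is a continuous injection and $H=\lceil P/2\rceil$.

### Libraries Whose Size Is a Power of Two

**Proof of Theorem 2:**
Put $a'=\min(a,\lambda)$. We may assume $d>13\lambda a'$, since otherwise the bound is trivial. Represent $m=N/2$ in (4) with one branch, taking

$$b=\min(a-1,\lambda),\qquad p=a-1-b,\qquad \nu=b(b+\lambda)\le2\lambda a'.$$

Choose $n_0=\lfloor d/2\rfloor$. Choose $n_i=\lfloor d/2\rfloor-b-1$ on the branch and $n_i=\lfloor d/4\rfloor-b-1$ on the trunk. All these exponents exceed $\nu$. For the trunk, note that $p>0$ forces $b=a'=\lambda$, and then $d>13\lambda^2\ge8\lambda^2+4\lambda+11$.

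With one branch, the cosets $\chi_i+U_i$ and $\chi_0+U^1$ partition $\Gamma\setminus0$. By (2) and Lemma 3, the polynomial

$$\Theta=\theta\prod_iq_i$$

maps to a unit multiple of 2 in $D$. We claim that, for homogeneous $f\in\Lambda$,

$$f\in JD\quad\Longrightarrow\quad\Theta^jf\in J+2^{j+1}\Lambda\quad\text{for all }j\ge0. \tag{11}$$

Lemma 5 gives the case $j=0$, so $f\equiv2f_1\pmod J$ with $f_1$ homogeneous. Then $\Theta f_1\in JD$. Applying the case $j-1$ to $\Theta f_1$ and multiplying by 2 proves the case $j$.

By Lemma 4, we may apply (11) to $f=t^H$ with $j=\nu$. By (7), every visible coefficient of

$$t^H\Bigl(\prod_iq_i\Bigr)^\nu\theta^{-(n_0-\nu)}$$

is divisible by $2^{\nu+1}$.

Now use (9) with $n=n_0-\nu$ and $\mu=\lfloor d/2\rfloor-b-2-\nu$. Since $n+\mu\le d$, formula (10) gives $\operatorname{val}(c)\le b(b+\lambda)=\nu$. The corresponding monomial therefore cannot be visible. Its exponents of the $q_i$ are all below the $n_i$, so its exponent of $t$ must be nonnegative. Thus

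$$H\ge\ell\ge(N-2^p)\mu.$$

Either $p=0$ or $2^p\le m/d$. Since $2\mu\le d$, in both cases

$$P\ge2H-1\ge2\mu(N-1)-m-1\ge(N-1)(2\mu-2).$$

Finally, $2\mu-2\ge d-7-2b-2\nu\ge d-13\lambda a'$. ∎

### Libraries of Arbitrary Size

With several branches, $\Theta$ no longer accounts for all the factors in (2). We instead choose exponents divisible by a large power of two, which prevents the remaining factors from annihilating the obstruction.

**Proof of Theorem 1:**
Fix an integer $K\ge3$. Every requirement below that $d$ be large will depend on $K$ alone.

*Choice of levels.* If $m<2^K$, put $p=0$. Otherwise choose $p$ so that $2^{K-1}\le m/2^p<2^K$. Let the $b_\beta$ be the positions of the ones in the binary expansion of $\lfloor m/2^p\rfloor$. Then $r\le K$, each $b_\beta<K$, and $b\le K^2$.

These data represent $m'=2^p\lfloor m/2^p\rfloor$ in (4). The space $\mathcal C_{m'}$ embeds in $\mathcal C_m$: map $\mathbb R^d$ homeomorphically onto an open ball and add fixed points outside it. We may therefore use Sections 4 and 5 with $m'$ in place of $m$.

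Put $\kappa=2m'-2^pr\ge1$. If $p=0$, then $\kappa=2m-\alpha(m)$. Otherwise $\kappa\ge2m-2^p(K+2)$ and $2^p\le2m\,2^{-K}$. In either case,

$$\kappa\ge\bigl(1-(K+2)2^{-K}\bigr)(2m-\alpha(m)). \tag{12}$$

*Choice of exponents.* Choose $s$ with $2^K\le d/2^{s+1}<2^{K+1}$, and set

$$n_0=2^s\lfloor d/2^{s+1}\rfloor,\qquad \mu=n_0-2^{s+1}.$$

Take $n_i=n_0-2^s$ on the branches and $n_i=2^s$ on the trunk. These exponents are admissible once $2^s\ge K^2+1$.

Use (9) with $n=n_0$. Each factor of (10) has the form

$$\binom{k-1}{\mu}=\frac{k-\mu}{k}\binom k\mu,$$

where $k$ and $\mu$ are multiples of $2^s$ and $k/2^s<2^{2K+2}$. Dividing $k$ and $\mu$ by $2^s$ changes neither the fraction nor the number of carries. Hence

$$\operatorname{val}(c)\le\nu_0:=K^2(4K+4).$$

Put $Q=2^{s-\nu_0}$, and take $d$ so large that

$$Q>\nu_0\,2^{K^2+1}. \tag{13}$$

We will show that $H>H'$, where $H'=\ell-2^s$. Suppose instead that $H\le H'$. Then $t^{H'}\in JD$ by Lemma 4.

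*The first nonzero binary digit.* The series $t^{H'}\theta^{-n_0}$ has a visible term with coefficient $c$. Let $\nu\le\nu_0$ be the least valuation of its visible coefficients. By (7), $t^{H'}\equiv2^\nu f\pmod J$ for some homogeneous $f$. The reduction

$$\eta=[f\theta^{-n_0}]\bmod2=2^{-\nu}[t^{H'}\theta^{-n_0}]\bmod2$$

is homogeneous and nonzero.

All exponents occurring in $\eta$ are divisible by $Q$. To see this, write $z$ for the list of variables $(t,q_i)$. Since $2^s$ divides $H'$ and $n_0$, we have $t^{H'}\theta^{-n_0}=\psi(z)^{2^s}$ for an integral Laurent series $\psi$. Modulo 2, we have $\psi(z)^Q\equiv\psi(z^Q)$. Squaring $\nu_0$ times gives

$$\psi(z)^{2^s}\equiv\psi(z^Q)^{2^{\nu_0}}\pmod{2^{\nu_0+1}},$$

which proves the assertion.

*Its annihilator.* Suppose $\phi\in\bar\Lambda$ and $\phi\bar f\in\bar J$, so that $[\phi\eta]=0$. Write

$$\phi=\sum_\sigma z^\sigma\phi_\sigma(z^Q),$$

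where all entries of the multi-indices $\sigma$ lie in $\{0,\dots,Q-1\}$.

Every $n_i$ is divisible by $Q$. Multiplication by $z^\sigma$ therefore does not change the visibility of a monomial whose exponents are divisible by $Q$. Different $\sigma$ produce different monomials, so $[\phi_\sigma(z^Q)\eta]=0$ for each $\sigma$. The homogeneous component of degree $\deg\eta$ shows that $\phi_\sigma$ has zero constant term. Thus $\phi\in(t^Q,q_i^Q)$.

Because $A$ is free over $\bar\Lambda$, the annihilator of $\bar f$ in $A/\bar JA$ is contained in $(t^Q,q_i^Q)A$. But $2^\nu f\in JD$, so Lemma 5 yields

$$\Delta^\nu\in(t^Q,q_i^Q)A. \tag{14}$$

*The contradiction.* By (6), the generators in (14) have pairwise coprime leading monomials $\chi_0^Q$ and $\chi_i^{Q|U_i|}$. They are thus a Gröbner basis.

In the leading monomial of $\Delta$, the $j$th smallest variable has exponent $2^{j-1}$. This exponent is $1$ for $\chi_0$ and $2|U_i|$ for a trunk level. For a branch level it is at most $2^{p+b}\le2^b|U_i|$. By (13), no leading monomial of the Gröbner basis divides that of $\Delta^\nu$. This contradicts (14).

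We conclude that $H>\ell-2^s$. Since $\ell\ge\kappa\mu$ and $2\mu\ge d-3\cdot2^{s+1}$,

$$P\ge2\ell-2^{s+1}\ge\kappa\,(d-4\cdot2^{s+1})\ge(1-2^{2-K})\,\kappa\,d.$$

Combining this with (12) and choosing $K$ large in terms of $\varepsilon$ completes the proof. ∎

## 7. NOTES

(a) The results remain true when the inputs are confined to any nonempty open subset of $\mathbb R^d$, since such a set contains a homeomorphic copy of $\mathbb R^d$.

(b) Continuity and continuous level inputs are both essential. If $\zeta$ is any real valued injection on the input set, then $(1,\zeta,\dots,\zeta^{N-1})$ is $N$-regular. For a finite input alphabet, $\zeta$ can be linear.

(c) The libraries that defeat a narrow layer may contain very close inputs. Nothing is asserted about libraries with a prescribed minimum separation, or about convergence rates.

(d) The constants give no improvement in low dimensions such as $d=3$. We do not prove the exact inequality (1) for all $d$, nor do we determine the growth rate of $P(d,N)$ in $N$ for a fixed $d$.

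## APPENDIX A: *Proof of Lemma 1*

We use quotients of module spectra as in [21, Chapter V]. Let $\mathbf R=F(B\mathbb T_+,E)$. This is an even $E_\infty$ ring spectrum, and $\pi_0\mathbf R$ is a regular local ring of dimension $2\rho$. For $a\in\pi_0\mathbf R$, write $\mathbf R/a$ for the cofiber of multiplication by $a$. Tensor products are taken over $\mathbf R$.

Put $\Omega=\prod_jS(V_j)$. Its Borel construction satisfies

$$\Omega_{hG}\simeq(\mathbb T/G\times\Omega)_{h\mathbb T},\qquad \mathbb T/G=\prod_iS(L_{\chi_i}^{\otimes2}).$$

Thus $\mathbb T/G\times\Omega$ is a product of $2\rho$ spheres of complex representations of $\mathbb T$. Call their Euler classes $e_1,\dots,e_{2\rho}$. The Thom isomorphism and the Gysin cofiber sequence, applied to one sphere at a time, identify the restriction map $\mathbf R\to F((\Omega_{hG})_+,E)$ with

$$\mathbf R\longrightarrow\mathbf K:=\bigotimes_j\mathbf R/e_j.$$

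The given $G$-map is a nowhere zero section of $V$ over $\Omega_{hG}$. Hence $e(V)$ maps to zero in $\pi_0\mathbf K$.

Let $\mathfrak a\subset\pi_0\mathbf R$ be the inverse image of $(e(V_1),\dots,e(V_\rho))D$. It contains every $e_j$, because $x_v+_Fx_v=0$ in $D$. Both $\pi_0\mathbf R$ and $D$ are regular, so the kernel of $\pi_0\mathbf R\to D$ is generated by a regular sequence. Appending the $e(V_j)$ gives a regular sequence $a_1,\dots,a_{2\rho}$ generating $\mathfrak a$. Therefore

$$\mathbf M:=\bigotimes_i\mathbf R/a_i\quad\text{satisfies}\quad\pi_0\mathbf M=\pi_0\mathbf R/\mathfrak a.$$

Multiplication by $a_i$ on $\mathbf R/a_i$ vanishes after restriction to $\mathbf R$, so it factors through a map $\Sigma\mathbf R\to\mathbf R/a_i$. This map is null, since $\mathbf R$ is even and $a_i$ is a nonzero divisor, which give $\pi_1(\mathbf R/a_i)=0$. Each $a_i$ therefore acts as zero on $\mathbf M$ in the homotopy category. The same is then true of every element of $\mathfrak a$, on $\mathbf M$ and on its tensor product with any module.

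It follows that the successive maps

$$\mathbf M\to\mathbf M\otimes\mathbf R/e_1\to\dots\to\mathbf M\otimes\mathbf K$$

are split injections. The class $e(V)$ vanishes in $\pi_0(\mathbf M\otimes\mathbf K)$, and so it vanishes in $\pi_0\mathbf M$. That is, $e(V)\in\mathfrak a$. ∎

## APPENDIX B: *Stochastic Interconnects Attain the Bound*

This is the dimension count behind the finite witness theorem of [10]. Let

$$\Phi(\vec x)=\bigl(\exp(-\vec w_j\cdot\vec x)\bigr)_{j=1}^P,\qquad P=(d+1)N,$$

where the $\vec w_j$ are independent and have a density on $\mathbb R^d$.

The tuples consisting of $N$ distinct inputs and a unit vector $\vec c\in\mathbb R^N$ form a set of dimension $P-1$. For each tuple, the function $\vec w\mapsto\sum_nc_n\exp(-\vec w\cdot\vec x_n)$ is analytic and not identically zero. Its zero set has dimension at most $d-1$.

All these sets are definable in the real exponential field, which is o-minimal [22], so dimensions may be counted fiber by fiber. The interconnects $(\vec w_1,\dots,\vec w_P)$ for which some tuple satisfies $\underline F_P\,\vec c=\vec0$ form a set of dimension at most

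$$(P-1)+P(d-1)<Pd.$$

This set has measure zero. Hence $\Phi$ is $N$-regular with probability one. ∎
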